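\documentclass[conference]{IEEEtran}
\usepackage{mathtools, amsthm, amssymb, bm, microtype}
\usepackage[noadjust]{cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}

\title{A Little Unselfish Memory Multiplies the Coding Gain for Symmetric Demand Sets Under Uncoded Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a coded caching system with $K$ users whose file demand sets (FDSs) overlap symmetrically, each file being of interest to a fraction $\delta$ of the users. Brunero and Elia showed that, under uncoded placement, the coding gain stays below $1/(1-\delta)$ when each user caches only from its own FDS. What if the users are only partly selfish? We let each user store a fraction $p$ of its FDS and a fraction $q$ of the other files. For $\delta$ and $p$ bounded away from $0$ and $1$, we determine the optimal worst-case load under uncoded placement within a factor $1+O(K^{-1/3})$, uniformly in $q$. The coding gain is of order $1+Kq$, and a share $O(1/K)$ of each cache, used unselfishly, asymptotically doubles it. The main tool is a delivery scheme that works for every $K$ and is exactly optimal for each symmetric placement in which subfile sizes favor interested users. It also handles graded interests, where different files rank the users differently.
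\end{abstract}

\section{Introduction}

Coded caching~\cite{MAN} lets one transmission serve many users, because each user has stored parts of the files that the others request. When every user may request every file, the Maddah-Ali and Niesen (MAN) scheme is optimal under uncoded placement for libraries with at least as many files as users~\cite{WTP,YMA}, and independent random caching performs almost as well~\cite{Dec}. When interests differ, however, these schemes ask a user to spend much of its memory on files that it will never request.

\subsection{Between Selfish and Unselfish Coded Caching}

A placement is called selfish if each user caches only from its file demand set (FDS). The work in~\cite{CW} showed with two users that this restriction can increase the load. Brunero and Elia~\cite{BE} then introduced a symmetric FDS structure in which each file is of interest to $\alpha$ of the $K$ users. They proved that, if the caches together hold $t$ copies of the library, with $t$ an integer, then uncoded selfish placement needs a load of at least
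\begin{equation}\label{eq:BE}
  \frac{\alpha-t}{t+1}+(K-\alpha)\Big(1-\frac{t}{\alpha}\Big).
\end{equation}
Their longer work~\cite{BElong} deduced that the coding gain is below $1/(1-\alpha/K)$, and matched~\eqref{eq:BE} for certain demands. For a different structure, made of common files and files private to groups, schemes and constant-factor converses appear in~\cite{ZWAP,BEhet}.

The comparison in~\cite{BE,BElong} is between two extremes: users either store nothing outside their FDS, or disregard their interests altogether. We ask how the load depends on the \emph{amount} of memory that is used unselfishly. To our knowledge, this question has not been studied for the symmetric structure.

The main obstacle is the delivery. Once each file favors its own set of users, the subfiles in an XOR have different sizes, in a pattern that changes with the demand. Padding them with zeros, as in~\cite{WLTL}, works well when all files favor the same users. The work in~\cite{WCJ} optimized caching probabilities that depend on both the user and the file for a delivery of this type. Our scheme instead codes across the XORs.

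\subsection{Main Contributions}

First, we give each user separate budgets for selfish and unselfish memory, and we find the asymptotically optimal load over all uncoded placements (Theorem~\ref{thm:main}). We assume that $\alpha/K$ and the cached fraction of the FDS stay away from $0$ and $1$, while the unselfish budget is arbitrary. We also find the asymptotically best split of a cache between the two uses.

Second, for every finite $K$, we give a delivery scheme for all \emph{monotone} placements, in which subfile sizes favor the more interested users (Theorem~\ref{thm:exact}). It is exactly optimal when the placement distinguishes only between interested and uninterested users, and also when interests are graded and every ranking of the users occurs in the library. This yields exact loads for interest-dependent random caching, and the exact two-budget tradeoff for small caches that favor the FDS.

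Our converses use the circular demands of~\cite{BE}, read in both directions. The scheme uses minors in the way that determinant codes for distributed storage do~\cite{EM,DLW}. Its decodability is a matrix form of the fact that algebraic shifting fixes shifted families~\cite{Kalai}, which we prove directly.

\subsection{Paper Outline}

Section~\ref{sec:model} describes the model. Section~\ref{sec:results} states the results, which are proved in Sections~\ref{sec:proofexact} and~\ref{sec:proofmain} and illustrated in Section~\ref{sec:example}. Section~\ref{sec:end} discusses what remains open.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $[m:n]=\{m,\dots,n\}$ and $\bar x=1-x$, with $[0]=\emptyset$ and $\max\emptyset=0$. For sets of integers of equal size, $\cI\preceq\cJ$ means that some bijection from $\cJ$ to $\cI$ increases no element. Equivalently, $\cI$ is obtained from $\cJ$ by repeatedly replacing an element with a smaller one that is absent. A family $\Delta$ of $t$-subsets of $[n]$ is \emph{shifted} if $\cJ\in\Delta$ and $\cI\preceq\cJ$ imply $\cI\in\Delta$ for all $\cI\subseteq[n]$. The submatrix of $\bm A$ with rows $\cI$ and columns $\cJ$ is $\bm A_{\cI,\cJ}$, and an empty determinant equals $1$.

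We denote by $\phi$ the function on $[0,\infty)$ that equals $1/(j+1)$ at each integer $j$ and is linear in between. It is convex and decreasing. Moreover,
\begin{equation}\label{eq:phi}
  \frac{1}{x+1}\le\phi(x)\le\frac1x,\qquad
  \phi(\lambda x)\le\frac{\phi(x)}{\lambda}
\end{equation}
for $\lambda\in(0,1]$. The last inequality holds because, on $[j,j+1]$, the function $x\phi(x)=\frac{x(2j+2-x)}{(j+1)(j+2)}$ is increasing.

\section{System Model}\label{sec:model}

A server stores $N$ independent files of $B$ uniform bits and reaches $K$ users through an error-free shared link. The placement is \emph{uncoded}: before the requests are known, each user copies some bits of the library. Each user then requests one file of its FDS, and the server broadcasts $RB$ bits from which all users must recover their files. The load $R$ is measured for the worst demand as $B\to\infty$, so discrepancies of $o(B)$ bits are ignored throughout.

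\begin{definition}[The Symmetric FDS Structure~\cite{BE}]
In the $(K,\alpha,F)$ structure, the library has one class of $F$ files for each $\alpha$-subset $\cS$ of $[K]$. The FDS $\cF_k$ of user $k$ consists of the files whose class contains $k$.
\end{definition}

We work with this structure throughout, and set $\beta=K-\alpha$ and $\delta=\alpha/K$, so that $|\cF_k|=\delta N$.

\begin{definition}[Partly Selfish Placement]
Let $\alpha<K$. In a \emph{$(p,q)$-placement}, each user $k$ copies at most $p\delta NB$ bits from the files in $\cF_k$ and at most $q(1-\delta)NB$ bits from the other files. We denote by $R^\star(p,q)$ the infimum of the load over all such placements and all delivery schemes.
\end{definition}

Each cache thus holds up to a fraction $\gamma=\delta p+(1-\delta)q$ of the library. Selfish placement has $q=0$, and the MAN placement has $q=p$. As in~\cite{BElong}, the \emph{coding gain} $G=K\bar p/R^\star(p,q)$ compares the load with that of separate transmissions.

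The next definition describes the placements used in our schemes. It also allows more than two degrees of interest.

\begin{definition}[Monotone Placement]
A \emph{ranking} of a file of class $\cS$ is a permutation $\sigma$ of $[K]$ with $\sigma([\alpha])=\cS$, where $\sigma(r)$ is the user of rank $r$. Give each file a ranking, and let $y$ be a probability distribution on the subsets of $[K]$. In the placement with \emph{profile} $y$, a fraction $y(\cI)$ of a file with ranking $\sigma$ is stored by exactly the users in $\sigma(\cI)$. The profile is \emph{monotone} if
\begin{equation}
  y(\cI)\ge y(\cJ)\quad\text{whenever }\cI\preceq\cJ .
\end{equation}
It is \emph{symmetric} if $y(\cI)$ depends only on $|\cI\cap[\alpha]|$ and $|\cI\setminus[\alpha]|$.
\end{definition}

Monotonicity says that replacing a holder with a more interested user never leads to a smaller subfile. Mixtures of monotone profiles are monotone. For a symmetric profile, the choice of rankings does not matter.

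\begin{example}\label{ex:one}
Let $K=6$ and $\alpha=4$, and let $y$ be uniform on the $14$ pairs of ranks other than $\{5,6\}$. Each bit is stored twice, and at most one of its holders is uninterested in it. This profile is monotone and symmetric, with $p=5/14$ and $q=4/14$.
\end{example}

Finally, for any uncoded placement, draw a bit uniformly from the library. Let $a$ be the number of its holders that belong to its class, and let $b$ be the number of its other holders. Summing the budgets over the users shows that every $(p,q)$-placement satisfies
\begin{equation}\label{eq:budget}
  \E[a]\le\alpha p,\qquad \E[b]\le\beta q .
\end{equation}
Conversely, a symmetric profile satisfying~\eqref{eq:budget} is a $(p,q)$-placement, since each user stores a fraction $\E[a]/\alpha$ of each file of its FDS and a fraction $\E[b]/\beta$ of each other file.

\section{Main Results}\label{sec:results}

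Our first result gives the value of unselfish memory. Its converse covers all uncoded placements, monotone or not.

\begin{theorem}\label{thm:main}
Fix $\varepsilon>0$. Let $\delta,p\in[\varepsilon,1-\varepsilon]$, $q\in[0,1]$ and $F\ge1$, and set $\nu=\beta\min\{p,q\}/\bar p$. Under uncoded placement,
\begin{equation}\label{eq:main}
  R^\star(p,q)=\big(1+O(K^{-1/3})\big)\,\bar p\,\big(1+\beta\phi(\nu)\big)
\end{equation}
as $K\to\infty$, where the implied constant depends only on $\varepsilon$.
\end{theorem}

In this range, \eqref{eq:phi} gives $G=\Theta(1+Kq)$. The gain is therefore unbounded exactly when $Kq$ is. For fixed $\delta$ and a fixed integer $\nu$,
\begin{equation}
  G\longrightarrow\frac{\nu+1}{1-\delta}.
\end{equation}
Here the unselfish memory of all users together is $\nu\bar pN$ files, which is a share $O(1/K)$ of each cache. This small share multiplies the selfish limit of~\cite{BElong} by $\nu+1$. At the other end, for fixed $0<q\le p$, the load tends to $\bar p+\bar p^2/q$.

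We can also determine how a cache should be divided when the designer is free to choose.

\begin{corollary}\label{cor:split}
Fix $0<\gamma<\delta<1$ and let $\gamma_0=1-\sqrt{1-\delta}$. As $K\to\infty$ with $\alpha=\delta K$, the optimal load under uncoded placement with caches of $\gamma N$ files tends to
\begin{equation}
  \begin{cases}
    (1-\gamma)/\gamma, & \gamma\le\gamma_0,\\
    (\delta-\gamma)/\gamma_0^2, & \gamma\ge\gamma_0 .
  \end{cases}
\end{equation}
\end{corollary}

Since the MAN load tends to $(1-\gamma)/\gamma$, ignoring the FDSs in this way is asymptotically optimal if and only if $\gamma\le\gamma_0$.

The achievability of Theorem~\ref{thm:main} rests on the following result, which involves no limit in $K$.

\begin{theorem}\label{thm:exact}
Let $\alpha\in[K]$, let $y$ be a monotone profile, and let $\cI$ be a random set with law $y$. Whatever the rankings of the files, every demand can be served with load
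\begin{equation}\label{eq:Ry}
  R(y)=\sum_{m=1}^{K}\Pr\big\{\cI\subseteq[m]\setminus\{\min\{m,\alpha\}\}\big\}.
\end{equation}
For this placement, no delivery scheme has a smaller worst-case load if either
\begin{enumerate}
  \item[(i)] each of the $K!$ rankings belongs to some file, or
  \item[(ii)] $y$ is symmetric and $\alpha<K$.
\end{enumerate}
In case (ii) we have $R(y)=\E[c(a,b)]$, where
\begin{equation}\label{eq:c}
  c(a,b)=\Big(1-\frac a\alpha\Big)
  \Big(\frac{\beta+1}{b+1}+\mathbf 1_{\{b=0\}}\frac{\alpha-1-a}{a+1}\Big).
\end{equation}
\end{theorem}

At the two extremes, this formula returns the expected expressions. The uniform profile on the $t$-subsets of $[K]$ gives the MAN load $(K-t)/(t+1)$, and the uniform profile on the $t$-subsets of $[\alpha]$ gives $c(t,0)$, which is~\eqref{eq:BE}. The next two corollaries concern placements in between.

\begin{corollary}\label{cor:ind}
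Let $p_1\ge\dots\ge p_K$, and let the user of rank $r$ store each bit of a file independently with probability $p_r$. Then the load
\begin{equation}\label{eq:ind}
  \sum_{m=1}^{K}\bar p_{\min\{m,\alpha\}}\prod_{r=m+1}^{K}\bar p_r
\end{equation}
is achievable, and it is optimal for this placement in cases (i) and (ii). In particular, if $\alpha<K$ and the probabilities are $p$ inside the FDS and $q\le p$ outside it, the optimal worst-case load for this placement is
\begin{equation}\label{eq:indtwo}
  \bar p\sum_{s=0}^{\beta}\bar q^{\,s}+\bar q^{\,\beta}\sum_{s=2}^{\alpha}\bar p^{\,s}.
\end{equation}
\end{corollary}

For $\alpha=K$, \eqref{eq:ind} is the load obtained in~\cite{WLTL} for unequal cache sizes, where all files rank the users identically. The same load thus remains achievable when the rankings disagree arbitrarily. For fixed $\delta$ and $0<q<p<1$, the load~\eqref{eq:indtwo} tends to $\bar p/q$. Hence independent caching misses the optimum of Theorem~\ref{thm:main} by the factor $1/(1-p+q)$.

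\begin{corollary}\label{cor:small}
If $\alpha<K$, $0\le q\le p$ and $\alpha p+\beta q\le1$, then
\begin{equation}
  R^\star(p,q)=K-p\Big[\tbinom{\alpha+1}{2}+\beta\Big]-q\Big[\alpha\beta+\tbinom{\beta}{2}\Big].
\end{equation}
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:exact} and Its Corollaries}\label{sec:proofexact}

We use one published result, the acyclic index coding bound for caching.

\begin{lemma}[\cite{WTP,YMA}]\label{lem:acyclic}
Consider an uncoded placement, a demand with distinct files, and an ordering $u_1,\dots,u_K$ of the users. Let $B_i$ be the number of bits of the file requested by $u_i$ that none of $u_1,\dots,u_i$ stores. Then every delivery scheme sends at least $\sum_iB_i$ bits.
\end{lemma}

\subsubsection{Constructing Two Index Coding Bounds}

\begin{lemma}\label{lem:two}
If $\alpha<K$, the worst-case load of any scheme with uncoded placement satisfies
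\begin{equation}\label{eq:two}
  R\ge\E[c(a,b)]\qquad\text{and}\qquad R\ge\E\Big[\frac{\alpha-a}{a+1}\Big].
\end{equation}
\end{lemma}

\begin{proof}
Order the users uniformly at random, and read indices modulo $K$. First let $u_i$ request a uniformly chosen file of class $\{u_i,\dots,u_{i+\alpha-1}\}$. These classes are distinct because $\alpha<K$, and each requested file is uniform over the library.

Among the $m=K-i$ users $u_{i+1},\dots,u_K$, exactly $\min\{m,\alpha-1\}$ belong to the class requested by $u_i$. Given the requested file, those inside and those outside the class form independent uniform subsets of the class and of its complement. A bit with holder counts $(a,b)$ is therefore counted in $B_i$ with probability
\begin{equation}\label{eq:count}
  \frac{\binom{\min\{m,\alpha-1\}}{a}\binom{\max\{m-\alpha+1,0\}}{b}}
       {\binom{\alpha}{a}\binom{\beta}{b}} .
\end{equation}
The numerators sum to $\binom{\alpha-1}{a}\binom{\beta+1}{b+1}$ over $m\in[\alpha-1:K-1]$, and to $\mathbf 1_{\{b=0\}}\binom{\alpha-1}{a+1}$ over $m\in[0:\alpha-2]$. Thus~\eqref{eq:count} sums to $c(a,b)$, and averaging Lemma~\ref{lem:acyclic} gives the first bound.

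Next let $u_i$ request a uniformly chosen file of class $\{u_{i-\alpha+1},\dots,u_i\}$. For $i\le\alpha$, the users $u_1,\dots,u_i$ form a uniform $i$-subset of this class, so a bit is counted with probability $\binom{\alpha-i}{a}/\binom{\alpha}{a}$. These probabilities sum over $i\in[\alpha]$ to $(\alpha-a)/(a+1)$, which gives the second bound.
\end{proof}

\subsubsection{Constructing the Delivery Scheme}

Let $\mathbb F$ be a finite field of characteristic $2$ with at least $K$ elements. In the next lemma, all users have the same pattern $\Delta$ of missing symbols, but each labels the other users in its own way.

\begin{lemma}\label{lem:delivery}
Let $\Delta$ be a shifted family of $t$-subsets of $[K-1]$. For each user $k$, let $\tau_k\colon[K-1]\to[K]\setminus\{k\}$ be any bijection. Suppose that, for each $\cJ\in\Delta$, user $k$ wants a symbol $w_{k,\cJ}\in\mathbb F$ that is known to all users in $\tau_k(\cJ)$. Then $\sum_{\cJ\in\Delta}(K-\max\cJ)$ transmitted symbols suffice.
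\end{lemma}

\begin{proof}
Choose distinct $\xi_1,\dots,\xi_K\in\mathbb F$ and let $\bm V=(\xi_j^{i-1})_{i,j\in[K]}$. In characteristic $2$, determinants do not depend on the order of rows or columns. For each $(t+1)$-subset $\cQ$ of $[K]$, define
\begin{equation}\label{eq:X}
  X_\cQ=\sum_{j\in[K]}\sum_{\cJ\in\Delta}
  \det\big(\bm V_{\cQ,\{j\}\cup\tau_j(\cJ)}\big)\,w_{j,\cJ}.
\end{equation}
The server sends $X_\cQ$ exactly when $\cQ\setminus\{\max\cQ\}\in\Delta$. The number of such sets is the one in the statement.

\emph{Step 1: available symbols.} Let $\cI\in\Delta$, $i\in[K]\setminus\cI$ and $\cQ=\cI\cup\{i\}$. Then $\cQ\setminus\{\max\cQ\}\preceq\cI$. Since $\Delta$ is shifted, $X_\cQ$ has been sent.

\emph{Step 2: removing interference.} Fix a user $k$, and let $(h_1,\dots,h_K)$ be row $k$ of $\bm V^{-1}$. For $\cI\in\Delta$ and any $(t+1)$-subset $\cP$ of $[K]$,
\begin{equation}\label{eq:contract}
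  \sum_{i\notin\cI}h_i\det\bm V_{\cI\cup\{i\},\cP}=
  \begin{cases}
    \det\bm V_{\cI,\cP\setminus\{k\}}, & k\in\cP,\\
    0, & k\notin\cP .
  \end{cases}
\end{equation}
Indeed, the left side is the determinant of $\bm V_{\cI,\cP}$ with the row $\sum_{i\in[K]}h_i\bm V_{\{i\},\cP}$ appended, because the terms with $i\in\cI$ repeat a row. The appended row is the $k$-th unit vector restricted to $\cP$.

By Step 1, user $k$ can compute $\sum_{i\notin\cI}h_iX_{\cI\cup\{i\}}$. By~\eqref{eq:contract}, a symbol $w_{j,\cJ}$ appears in this sum only if $j=k$ or $k\in\tau_j(\cJ)$. In the second case user $k$ knows the symbol and removes it. User $k$ thus obtains
\begin{equation}\label{eq:system}
  \sum_{\cJ\in\Delta}\det(\bm A_{\cI,\cJ})\,w_{k,\cJ}\qquad\text{for all }\cI\in\Delta,
\end{equation}
where $\bm A=(\xi_{\tau_k(j)}^{\,i-1})_{i,j\in[K-1]}$.

\emph{Step 3: solving the system.} The leading principal minors of $\bm A$ are nonzero Vandermonde determinants, whatever $\tau_k$ is. Hence $\bm A=\bm L\bm U$, with $\bm L$ lower triangular, $\bm U$ upper triangular, and both invertible. The Cauchy--Binet formula gives
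\begin{equation}
  \det\bm A_{\cI,\cJ}=\sum_{\cH\subseteq[K-1]:\,|\cH|=t}\det\bm L_{\cI,\cH}\,\det\bm U_{\cH,\cJ}.
\end{equation}
A nonzero term in the expansion of $\det\bm L_{\cI,\cH}$ matches each row to a column of no larger index, so $\det\bm L_{\cI,\cH}\ne0$ implies $\cH\preceq\cI$. Likewise, $\det\bm U_{\cH,\cJ}\ne0$ implies $\cH\preceq\cJ$. For $\cI\in\Delta$, only sets $\cH\in\Delta$ therefore contribute.

The matrix of~\eqref{eq:system} is thus the product of the $\Delta\times\Delta$ matrices $(\det\bm L_{\cI,\cH})$ and $(\det\bm U_{\cH,\cJ})$. Both are triangular when $\Delta$ is listed in an order extending $\preceq$. Their diagonal entries are products of diagonal entries of $\bm L$ and $\bm U$, so both are invertible, and user $k$ recovers all its symbols.
\end{proof}

\subsubsection{Applying the Scheme to a Monotone Placement}

For $r\in[K]$, let $\iota_r\colon[K-1]\to[K]\setminus\{r\}$ be the increasing bijection. Fix any demand, possibly with repeated files. Let $\sigma_k$ be the ranking of the file requested by user $k$, and let $r_k\le\alpha$ be the rank of $k$ in it. Set $\tau_k=\sigma_k\circ\iota_{r_k}$.

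For each $\cJ\subseteq[K-1]$, user $k$ lacks the subfile held by $\tau_k(\cJ)$. Since $\iota_\alpha\le\iota_{r_k}$ pointwise, its normalized size satisfies
\begin{equation}
  y(\iota_{r_k}(\cJ))\le y(\iota_\alpha(\cJ)).
\end{equation}
Pad this subfile with zeros to $n(\cJ)=\lceil y(\iota_\alpha(\cJ))B/\log_2|\mathbb F|\rceil$ symbols. For each $t\in[0:K-1]$ and each integer $s\ge1$, the family $\{\cJ:|\cJ|=t,\ n(\cJ)\ge s\}$ is shifted, because $y$ is monotone and $\iota_\alpha$ is increasing. Apply Lemma~\ref{lem:delivery} to this family and to the $s$-th symbols of the corresponding subfiles.

In total, $\sum_\cJ n(\cJ)(K-\max\cJ)$ symbols are sent. As $B\to\infty$, the load tends to
\begin{equation}
  \sum_{\cJ}y(\iota_\alpha(\cJ))(K-\max\cJ)
  =\sum_{m=1}^{K}\sum_{\cJ\subseteq[m-1]}y(\iota_\alpha(\cJ)).
\end{equation}
This equals $R(y)$, since $\iota_\alpha([m-1])=[m]\setminus\{\min\{m,\alpha\}\}$.

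\subsubsection{Matching the Load}

In case (i), let each user $m$ request a file whose ranking gives $m$ the rank $\alpha$ and lists the other users in increasing order. These files are distinct. Apply Lemma~\ref{lem:acyclic} with the ordering $K,K-1,\dots,1$. The bits counted for user $m$ are those whose holders all lie in $[m-1]$. These users have ranks $\iota_\alpha([m-1])$, so user $m$ contributes the $m$-th term of~\eqref{eq:Ry}.

In case (ii), the set $\cI$ is uniform given its counts $(a,b)$. Conditioned on these counts, term $m+1$ of~\eqref{eq:Ry} is~\eqref{eq:count}. Hence $R(y)=\E[c(a,b)]$, and Lemma~\ref{lem:two} completes the proof of Theorem~\ref{thm:exact}. \qed

\subsubsection{Deriving the Corollaries}

By the law of large numbers, the placement in Corollary~\ref{cor:ind} has the profile $y(\cI)=\prod_{r\in\cI}p_r\prod_{r\notin\cI}\bar p_r$, up to $o(B)$ bits and with probability tending to one. Replacing $j\in\cI$ with an absent $i<j$ changes the factor $\bar p_ip_j$ into $p_i\bar p_j$, which is no smaller. So $y$ is monotone, and~\eqref{eq:Ry} becomes~\eqref{eq:ind}. \qed

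For Corollary~\ref{cor:small}, set $c_1=(\alpha+1)/2+\beta/\alpha$ and $c_2=K-(\beta+1)/2$. We claim that
\begin{equation}\label{eq:plane}
  c(a,b)\ge K-c_1a-c_2b,
\end{equation}
with equality when $a+b\le1$. For $b=0$, this follows from $c(a,0)=K-a\frac{\alpha+1}{a+1}-a\frac{\beta}{\alpha}$. For $b\ge1$, we have $c(a,b)\ge\frac{\beta+1}{b+1}-c_1a$, because $\frac{\beta+1}{2\alpha}\le c_1$. Also $\frac{\beta+1}{b+1}\ge K-c_2b$, since the two sides agree at $b=1$ and $K-2c_2\le0$. This proves the claim.

Lemma~\ref{lem:two}, \eqref{eq:budget} and~\eqref{eq:plane} give $R^\star(p,q)\ge K-c_1\alpha p-c_2\beta q$, which is the stated value. By Theorem~\ref{thm:exact}, it is attained by the monotone symmetric profile that puts mass $p$ on each singleton in $[\alpha]$, mass $q$ on each other singleton, and the remaining mass on $\emptyset$. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Its Corollary}\label{sec:proofmain}

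Write $\eta=K^{-1/3}$ and $\rho=\bar p(1+\beta\phi(\nu))$. Implied constants depend only on $\varepsilon$, and $K$ is large in terms of $\varepsilon$.

\subsubsection{Bounding the Load From Below}

Consider any scheme satisfying~\eqref{eq:budget} with $p<1$. Let $\omega=1-a/\alpha\in[0,1]$, so that $\E[\omega]\ge\bar p$ and $\E[\omega b]\le\beta q$. By~\eqref{eq:c}, we have $c(a,b)\ge(\beta+1)\omega\phi(b)$. Lemma~\ref{lem:two} and Jensen's inequality, for the law reweighted by $\omega$, give
\begin{equation}\label{eq:lb1}
  R\ge\beta\,\E[\omega]\,\phi\Big(\frac{\E[\omega b]}{\E[\omega]}\Big)
   \ge\bar p\,\beta\,\phi\Big(\frac{\beta q}{\bar p}\Big).
\end{equation}

For large $q$ we need both bounds of Lemma~\ref{lem:two} together. Set
\begin{equation}
  Y=\frac{\alpha-a}{\alpha+1},\qquad Z=\frac{b+1}{\beta+1}.
\end{equation}
Since $Y\le\omega$, these bounds imply $R\ge\E[Y/Z]$ and $R\ge\E[Y/(1-Y)]$. H\"older's inequality with three factors and the Cauchy--Schwarz inequality then give
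\begin{align}
  \E[Y]^3&\le\E[Y/Z]\,\E[Z]\,\E[Y^2]\le R\,\E[Z]\,\E[Y^2],\\
  \E[Y]^2&\le\E\Big[\frac{Y}{1-Y}\Big]\E[Y-Y^2]\le R\,\E[Y-Y^2].
\end{align}
Divide the first line by $\E[Z]$ and add the second. The second moment cancels, leaving $R\ge\E[Y]+\E[Y]^2/\E[Z]$. By~\eqref{eq:budget},
\begin{equation}\label{eq:lb2}
  R\ge\frac{\alpha\bar p}{\alpha+1}
   +\Big(\frac{\alpha\bar p}{\alpha+1}\Big)^2\frac{\beta+1}{\beta q+1}.
\end{equation}
Finally, Jensen's inequality applied to the second bound in~\eqref{eq:two} gives
\begin{equation}\label{eq:lb3}
  R\ge\frac{\alpha\bar p}{\alpha p+1}.
\end{equation}

\subsubsection{The Case $q\le p$ and $\nu\ge K^{1/3}$}

Let $\theta=\bar p+q\le1$ and $z=q/\theta$. With probability $1-\theta$ take $\cI=[\alpha]$. Otherwise, include each rank in $\cI$ independently with probability $z$. This profile is monotone and symmetric, and it meets~\eqref{eq:budget} with equality. The set $[\alpha]$ contributes nothing to~\eqref{eq:Ry}. Thus, for all $K$ and all $0<q\le p<1$,
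\begin{equation}\label{eq:ub}
  R^\star(p,q)\le\theta\sum_{s=1}^{K}\bar z^{\,s}\le\frac{\theta\bar z}{z}=\bar p+\frac{\bar p^2}{q}.
\end{equation}
In the present case $\beta q=\bar p\nu\ge\varepsilon K^{1/3}$, so the right side of~\eqref{eq:lb2} is at least $(1-O(\eta))(\bar p+\bar p^2/q)$. Also $\bar p+\bar p^2/q=\bar p(1+\beta/\nu)$, which lies between $\rho$ and $(1+\eta)\rho$ by~\eqref{eq:phi}. This proves~\eqref{eq:main}.

\subsubsection{The Case $q\le p$ and $\nu<K^{1/3}$}

Now $\beta\phi(\nu)\ge\beta/(\nu+1)=\Omega(K^{2/3})$, so~\eqref{eq:lb1} gives $R^\star(p,q)\ge(1-O(\eta))\rho$.

For the upper bound, let $t=\lceil K^{2/3}\rceil$. For an integer $0\le j\le K^{1/3}+1$, let $y_j$ be uniform on the $t$-subsets of $[K]$ with at most $j$ elements outside $[\alpha]$. This profile is monotone and symmetric. We show that almost all its bits have exactly $j$ uninterested holders.

For large $K$ we have $j\le\min\{t,\beta\}/2$ and $t\le\varepsilon\alpha$. Under $y_j$, the probability that $b=i$ is proportional to $\binom{\alpha}{t-i}\binom{\beta}{i}$ for $i\in[0:j]$. Hence, for $i\in[j]$,
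\begin{equation}
  \frac{\Pr\{b=i-1\}}{\Pr\{b=i\}}
  =\frac{(\alpha-t+i)\,i}{(t-i+1)(\beta-i+1)}\le\kappa,
\end{equation}
where $\kappa=4\alpha(j+1)/(t\beta)=O(\eta)$. It follows that $\Pr\{b=j-s\}\le\kappa^s$. Since $(s+1)(j+1-s)\ge j+1$ for $s\in[0:j]$,
\begin{equation}
  \E\Big[\frac1{b+1}\Big]\le\frac{1}{j+1}\sum_{s\ge0}(s+1)\kappa^s=\frac{1+O(\eta)}{j+1}.
\end{equation}
When $b=0$ we have $a=t$, so the indicator term in~\eqref{eq:c} is at most $\alpha/t\le\kappa\beta/(j+1)$. Theorem~\ref{thm:exact} now gives
\begin{equation}\label{eq:yj}
  R(y_j)\le(1+O(\eta))\,\frac{\beta}{j+1}.
\end{equation}

Set $\lambda=1-t/\alpha=1-O(\eta)$ and $\theta=\bar p/\lambda\le1$. With $j=\lfloor\lambda\nu\rfloor$, mix $y_j$ and $y_{j+1}$ so that the mean index is $\lambda\nu$. Give this mixture weight $\theta$, and give the set $[\alpha]$ weight $1-\theta$. The resulting profile is monotone and symmetric, and
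\begin{equation}
  \E[a]=\theta t+(1-\theta)\alpha=\alpha p,\qquad \E[b]\le\theta\lambda\nu=\beta q .
\end{equation}
The load~\eqref{eq:Ry} is linear in the profile. By~\eqref{eq:yj} and~\eqref{eq:phi},
\begin{align}
  R^\star(p,q)&\le(1+O(\eta))\,\theta\beta\phi(\lambda\nu)\notag\\
  &\le(1+O(\eta))\,\lambda^{-2}\bar p\beta\phi(\nu)\le(1+O(\eta))\rho .
\end{align}

\subsubsection{The Case $q>p$}

Here $\nu=\beta p/\bar p=\Theta(K)$, so $\rho=(1+O(1/K))\bar p/p$. By~\eqref{eq:lb3} and~\eqref{eq:ub},
\begin{equation}
  \frac{\alpha\bar p}{\alpha p+1}\le R^\star(p,q)\le R^\star(p,p)\le\frac{\bar p}{p}.
\end{equation}
This completes the proof of Theorem~\ref{thm:main}. \qed

\subsubsection{Optimizing the Split}

For any uncoded placement with caches of $\gamma N$ files, define $p=\E[a]/\alpha$ and $q=\E[b]/\beta$. Then $\delta p+(1-\delta)q\le\gamma$, and so $p\le\gamma/\delta<1$. The bounds~\eqref{eq:lb2} and~\eqref{eq:lb3} apply, since they used only~\eqref{eq:budget}.

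Every sequence of such placements has a subsequence along which $(p,q)$ converges. Along it, the limit inferior of the load is at least $\bar p+\bar p^2/\min\{p,q\}$, evaluated at the limit point and read as infinite if the denominator vanishes. Together with~\eqref{eq:ub}, this shows that the optimal load tends to the infimum of $\bar p+\bar p^2/q$ subject to $0<q\le p$ and $\delta p+(1-\delta)q\le\gamma$.

In the variables $\theta=\bar p+q\le1$ and $z=q/\theta$, we minimize $\theta\bar z/z$ subject to $\theta(\delta-z)\ge\delta-\gamma$. This forces $z\le\gamma$, and the smallest feasible $\theta$ gives the value
\begin{equation}
  (\delta-\gamma)\,\frac{1-z}{z(\delta-z)}.
\end{equation}
Its derivative in $z$ has the sign of $2z-z^2-\delta$, so the minimum is at $z=\min\{\gamma,\gamma_0\}$. The identity $\delta-\gamma_0=\gamma_0(1-\gamma_0)$ then gives Corollary~\ref{cor:split}. \qed

\subsection{A Detailed Example for the Delivery Scheme}\label{sec:example}

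We return to Example~\ref{ex:one}, where $K=6$, $\alpha=4$ and each file has $14$ subfiles. For any demand, user $k$ labels the three other users interested in its file as $\tau_k(1),\tau_k(2),\tau_k(3)$, and the two remaining users as $\tau_k(4),\tau_k(5)$. Omitting braces, its nine missing subfiles are indexed by
\begin{equation}
  \Delta=\{12,13,14,15,23,24,25,34,35\}.
\end{equation}
This is the shifted family of all pairs in $[5]$ except $45$.

Take $\mathbb F=\mathbb F_8$. Of the $20$ symbols $X_\cQ$ in~\eqref{eq:X}, the server sends all but $X_{456}$. For $\cI=12$, user $k$ forms
\begin{equation}
  h_3X_{123}+h_4X_{124}+h_5X_{125}+h_6X_{126},
\end{equation}
which contains only subfiles that it wants or stores. It does the same for the other eight members of $\Delta$. None of them is contained in $\{4,5,6\}$, so $X_{456}$ is never needed. The nine resulting equations are independent by Step 3 of Lemma~\ref{lem:delivery}, and the load is $19/14$.

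For the converse, six subfiles of each file have $(a,b)=(2,0)$ and eight have $(a,b)=(1,1)$. Since $c(2,0)=5/3$ and $c(1,1)=9/8$, Lemma~\ref{lem:two} gives $R\ge(10+9)/14$.

By comparison, sending one XOR for each triple of users costs $20/14$ for a circular demand, because no XOR is empty. One could also meet the same budgets by using the MAN scheme on $6/7$ of each file and a selfish scheme on the rest, both with $t=2$ and delivered separately. By~\eqref{eq:BE}, this costs at least $\frac67\cdot\frac43+\frac17\cdot\frac53=\frac{29}{21}$, which also exceeds $19/14$.

\section{Conclusions}\label{sec:end}

We measured the value of the memory that users spend outside their own interests, for the symmetric FDS structure under uncoded placement. When $\delta$ and $p$ stay away from $0$ and $1$, the optimal coding gain is of order $1+Kq$, and Theorem~\ref{thm:main} gives its leading term for every $q$. The bounded gain of selfish caching is thus a feature of the narrow range $q=O(1/K)$.

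For finite $K$ and $q>0$, we determined $R^\star(p,q)$ exactly only in the range of Corollary~\ref{cor:small}. Outside it, Theorem~\ref{thm:exact} gives the exact load of each monotone symmetric placement, but we do not know whether such a placement is always optimal when $q\le p$. Our asymptotic schemes also split each file into very many parts, and we did not try to reduce their number.

\end{document}
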